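# Tuning the Scheduler in Probabilistic Total Store Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Probabilistic Total Store Ordering (PTSO), a finite-state program runs on unbounded store buffers under a random scheduler with given weights. We ask what can be computed when the weights are unknown, or are ours to choose. We allow a separate positive weight for every instruction, and a parameter that biases the memory towards flushing. For runs that start with empty buffers, we prove four results. (i) *Uniform Approximation*: (repeated) reachability probabilities and conditional expected costs can be approximated by computable rational functions, with a relative error that is as small as desired for all parameter values at once. (ii) *Tuning*: over any semialgebraic set of parameters, it is decidable whether a label can be reached with probability arbitrarily close to 1, and optimal values can be approximated. (iii) *Complexity*: this decision problem is $\mathbf F_{\varepsilon_0}$-hard, already for three processes and order constraints on the instruction weights. (iv) *Schedulers with Memory*: if one may also tune a bonus for the process that ran last, then, for three processes, the decision problem is undecidable and the optimal reachability probability cannot be approximated.

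## 1 Introduction

Under sequential consistency, a write takes effect as soon as it is executed. Under Total Store Ordering (TSO), it first enters an unbounded FIFO buffer and reaches the memory later. Finite-state programs therefore have infinitely many configurations. Reachability is nevertheless decidable [2, 3].

Abdulla, Atig, Agarwal, Godbole and Krishna [1] turned TSO into a Markov chain, PTSO. Processes are scheduled in proportion to fixed weights, and buffers are flushed at random. They decide whether a label is reached, once or repeatedly, with probability 0 or 1. They also approximate probabilities and expected costs.

These quantitative results concern one given vector of weights. However, the relative speeds of processes are seldom known, and testers change them deliberately by inserting delays. This suggests some questions. Can the weights be chosen so that a given bug appears almost every time? Is there a positive lower bound on its probability that holds for all weights? Does the expected cost stay bounded?

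The algorithms of [1] do not answer these questions. The qualitative ones give the same answer for all positive weights. The quantitative ones explore paths to a sufficient depth, and no depth suffices for all weights: if a heavy process spins while two light ones race, the race can take arbitrarily long to settle. Discarding unlikely behaviors is also unsafe, since the outcome may be decided by a competition between events that are all unlikely.

We answer the questions in a model where each instruction has its own weight. The model of [1] is a special case. Throughout, programs are finite-state and start with empty buffers.

**Uniform Approximation** (Sec. 5). For any $\epsilon>0$, we compute a rational function of the parameters that is everywhere within a factor $1+\epsilon$ of the probability or cost of interest. The main step (Sec. 4) computes the minimal ways in which a TSO execution has to violate a given priority order on the instructions.

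**Tuning** (Sec. 6.1). Over any semialgebraic set of parameters, the three questions above are decidable. Nearly optimal parameters can be computed when the optimum is finite and positive.

**Complexity** (Sec. 6.2). The first question is $\mathbf F_{\varepsilon_0}$-hard for three processes, when the instruction weights are subject to order constraints. Thus no algorithm for the general problem can be proved to terminate in Peano arithmetic. Ordinary TSO reachability lies in the much smaller class $\mathbf F_{\omega^\omega}$ [2, 5].

**Schedulers with Memory** (Sec. 7). A refinement proposed in [1] multiplies the weight of the previously scheduled process by a factor $\lambda$. If $\lambda$ can be tuned too, then the first question is undecidable and the optimal probability cannot be approximated, even with three processes and one weight per process.

The appendix contains the proofs that are not given in the main text.

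## 2 Preliminaries

*Programs.* We use the language of [1]. A program has $k$ deterministic processes with local registers, a finite set $X$ of shared variables, and a finite data domain. Its instructions are reads, writes, local assignments, conditional jumps, compare-and-swap (`CAS`), and `term`. They carry distinct labels, $n$ in total. The *local state* of a process consists of its current label and its register values.

*TSO.* A configuration gives the local states, the memory $M$, and one buffer per process. A write appends a message $\langle x,v\rangle$ to the buffer of the writer. A read of $x$ returns the value of the reader's newest buffered message on $x$, or $M(x)$ if there is none. `CAS(x,u,v)` tests whether $M(x)=u$, sets $M(x)$ to $v$ if so, and returns the result of the test.

A process is *blocked* if it is at a `CAS` and its buffer is non-empty. It is *enabled* if it is neither blocked nor at `term`.

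A *flush* of $p$ moves the oldest message of $p$ to the memory. An *update word* is a possibly empty sequence of flushes that can be performed in the current configuration. A *step* executes one instruction of an enabled process, if there is such a process, and then applies an update word. Paths record these choices. A configuration is *plain* if all its buffers are empty. There are finitely many plain configurations.

*Well-quasi-orders.* A quasi-order is a *wqo* if every infinite sequence contains an increasing pair. We use the following result of Haase, Schmitz and Schnoebelen [4, Thm. 3.6]. Give each letter of a finite alphabet a numeric priority. Put $a_1\cdots a_j\sqsubseteq z_1a_1\cdots z_ja_j$ whenever no letter of the word $z_i$ has higher priority than $a_i$. This *priority embedding* is a wqo.

## 3 PTSO with Parameters: Concepts and Properties

A *parameter* is a pair $\theta=(w,\mu)$, where $w$ assigns a positive real weight to each label and $\mu\ge1$. Let $\Theta$ be the set of parameters. In each step, an enabled process is selected with probability proportional to the weight of its current label. An update word $\alpha$ is then selected with probability proportional to $\mu^{|\alpha|}$. The model of [1] has $\mu=1$ and $w$ constant on each process. As $\mu$ grows, delayed writes become rare.

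*Measures.* Fix a plain initial configuration $c_0$, a label $\ell$, and a positive integer cost for each instruction. A *measure* is one of the following functions on $\Theta$:

- $\mathrm{Prob}_\theta(\Diamond\ell)$, the probability of visiting $\ell$, or its complement;
- $\mathrm{Prob}_\theta(\Box\Diamond\ell)$, the probability of visiting $\ell$ infinitely often, or its complement;
- if $\ell$ is reachable, the expected cost incurred until the first visit to $\ell$, conditioned on $\Diamond\ell$.

*Excursions.* An *excursion* is a path of positive length between two plain configurations, with no plain configuration in between. It is shown in [1] that runs return to plain configurations almost surely. We need a bound that does not depend on the scheduler.

**Lemma 1 (Return Lemma).** *Let $\mu\ge1$, and let the enabled processes be selected by an arbitrary randomized rule. From a plain configuration, the probability that none of the first $T$ steps ends in a plain configuration is at most $\min(5/6,1/\mu)^T$.*

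The lower bounds use the following consequence. Here a scheduler may depend on the configuration and on the process that ran last, and a state consists of both.

**Lemma 2.** *Let $\mu=1$, and let a sequence of schedulers converge pointwise. Suppose that, in the limit chain, $\ell$ is reachable from every state that can be reached without visiting $\ell$. Then the probability of $\Diamond\ell$ tends to 1 along the sequence.*

## 4 Priority Inversions

When the weights are far apart, a path is unlikely to the extent that light instructions overtake heavy ones. We now count these overtakings.

Fix a *ranking*, that is, a bijection from the labels to $\{1,\dots,n\}$. The rank of a process is the rank of its current label. For $a\le g$, let $e(a,g)\in\mathbb N^{n-1}$ have entry 1 at the positions $a\le i<g$, and 0 elsewhere. If a step executes an instruction of rank $a$ while the largest rank of an enabled process is $g$, its *inversion vector* is $e(a,g)$. A step with no instruction has vector 0. Let $\mathrm{inv}(\pi)$ be the sum of these vectors along a path $\pi$.

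Our goal is to compute the minimal inversion vectors of excursions. They depend on the exact interleaving of all instructions, including local ones, which the usual decision procedures for TSO do not preserve.

### 4.1 The Replay Machine

The machine suspends a process as soon as it issues a write, and records the subsequent events in a log. When that write is flushed, the process catches up by replaying the log. This adapts the load buffers of [3], with scheduling information added.

A *log* is a word of slots and markers. A *slot* $\langle q,g,M\rangle$ has an *owner* process $q$, a *ceiling* $g\in\{1,\dots,n\}$, and a memory. A *marker* is a message $\langle x,v\rangle$. A log has at most one marker per variable.

A machine state contains a memory, a *budget* $b\in\mathbb N^{n-1}$, and, for each process, a local state, a log and a mode. The mode is *idle* (the log is then empty), *waiting* with a message, or *replaying*. At most one process is replaying.

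*Handling a slot.* An idle or replaying process $p$ *counts as enabled* unless it is at `term`, or is replaying and at a `CAS`. It cannot handle $\langle q,g,M\rangle$ if it counts as enabled and its rank $a$ exceeds $g$. Otherwise it may *pass* the slot, which changes nothing.

If moreover $p=q$ and $p$ counts as enabled, it may instead *use* the slot. It then subtracts $e(a,g)$ from the budget, which must stay non-negative, and executes its instruction:

- A read of $x$ returns $v$ if the log of $p$ contains a marker $\langle x,v\rangle$. Otherwise it returns the value of $x$ in the slot.
- A write makes $p$ waiting, with the written message.
- A `CAS`, which requires $p$ to be idle, acts on the machine's memory.
- Local instructions have their usual effect.

*Moves.* If no process is replaying, there are two kinds of move.

- **Slot.** Choose $q$ and $g$, and form a slot with the current memory. The processes that were waiting append it to their logs. Those that were idle handle it. If $q$ was idle, it must use the slot.
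- **Flush.** Choose a process waiting with $\langle x,v\rangle$, and set $x$ to $v$ in the memory. Delete any marker for $x$ from its log, append the marker $\langle x,v\rangle$, and make the process replaying.

If $p$ is replaying, there is one kind of move.

- **Replay.** If the log of $p$ is empty, $p$ becomes idle. Otherwise $p$ removes the first letter, and handles it if it is a slot.

The machine starts with all processes idle. It stops when, after at least one move, they are all idle again; one extra bit records whether a move has been made. We call such a run *complete*. Apart from the budget and this bit, its two ends are plain configurations.

**Lemma 3.** *Let $c,c'$ be plain, with some process enabled in $c$. There is a complete run from $c$ with budget $b$ to $c'$ if and only if some excursion $\pi$ from $c$ to $c'$ has $\mathrm{inv}(\pi)\le b$.*

### 4.2 Computing the Minimal Budgets

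The machine is not monotone for the subword order, because an additional slot with a low ceiling can stop a replay. However, a process that can handle a slot can also pass any slots in front of it whose ceilings are at least as high.

For logs, we therefore put $a_1\cdots a_j\sqsubseteq z_1a_1\cdots z_ja_j$ if, for each $i$:

- when $a_i$ is a marker, $z_i$ is empty;
- when $a_i$ is a slot, $z_i$ consists of slots whose ceilings are at least that of $a_i$.

We order machine states by $\sqsubseteq$ on logs, componentwise on budgets, and by equality on everything else.

**Lemma 4.** *This order is a wqo. If $s\le\tilde s$ and $s\to s'$, then $\tilde s\to^*\tilde s'$ for some $\tilde s'\ge s'$. For each state $y$, one can compute a finite basis of the upward closure of $\{s: s\to s'\ge y\text{ for some }s'\}$.*

These are the hypotheses of the backward algorithm for well-structured systems [6, 7]. Given an upward-closed target, it computes a finite basis of the set of states that can reach the target.

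Take as target the stopped states for $c'$, with arbitrary budget. The basis gives the minimal budgets that admit a complete run from $c$ to $c'$. For each of them, we find an excursion as in Lemma 3 by enumeration. If no process is enabled in $c$, its only excursion is a loop of length one. We obtain the following.

**Lemma 5 (Basis Lemma).** *For each ranking and all plain $c,c'$, one can compute a finite set of excursions from $c$ to $c'$, called basic, such that every excursion $\pi$ from $c$ to $c'$ satisfies $\mathrm{inv}(\pi)\ge\mathrm{inv}(\pi_0)$ for some basic $\pi_0$.*

## 5 Uniform Approximation

> **Given:** a program, a measure $f$, and a rational $\epsilon>0$.
>
> **Unif_Approx:** Compute a rational function $F$ with rational coefficients, defined on all of $\Theta$, such that $F/(1+\epsilon)\le f\le(1+\epsilon)F$ on $\Theta$.

### 5.1 Long Excursions

Let $Q_T(c,c')$ be the total probability of the excursions of length $T$ from $c$ to $c'$, and let $Q=\sum_TQ_T$. By Lemma 1, $Q$ is a finite Markov chain on the plain configurations. Its graph does not depend on $\theta$, and Lemma 5 computes it.

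An entry of $Q$ may be arbitrarily small. We show that long excursions make up a small *fraction* of it. The idea is that a long excursion pays for all the inversions of some basic excursion, and must in addition avoid the plain configurations for a long time.

**Lemma 6 (Tail Lemma).** *One can compute integers $K,A$ such that, for all $\theta\in\Theta$, all plain $c,c'$, and all $T>A$,*
$$Q_T(c,c')\le K\,(8/9)^T\,Q(c,c').$$

### 5.2 The Algorithm

We first express each measure without subtraction. Call an expression *positive* if it is a quotient of two polynomials with non-negative integer coefficients, whose denominator does not vanish at the values under consideration.

Let $D$ be a set of plain configurations, and let $Z$ consist of the plain configurations outside $D$ that can reach $D$. For $a,b\in Z$, let $G(a,b)$ be the expected number of visits to $b$ that $Q$ makes from $a$ before leaving $Z$.

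The complement of $Z$ is reachable from every state of $Z$. Under this condition, the matrix forest theorem [8, Thm. 1.2 and Eq. (1.7)] writes $G(a,b)$ as a quotient of two sums over spanning forests, with positive denominator. Each forest contributes the product of its transition probabilities. So $G(a,b)$ is a positive expression in the entries of $Q$.

The same then holds for the probability $h_D(c)$ of reaching $D$. It is 1 on $D$, is 0 outside $D\cup Z$, and on $Z$ equals
$$h_D(c)=\sum_{a\in Z,\ b\in D}G(c,a)\,Q(a,b).$$

*Reachability.* Replace the instruction at $\ell$ by `term`. Nothing changes up to the first visit to $\ell$, and afterwards $\ell$ persists. Thus $\mathrm{Prob}_\theta(\Diamond\ell)=h_D(c_0)$, where $D$ is the set of plain configurations containing $\ell$. The complement is $h_{D'}(c_0)$, where $D'$ consists of those that cannot reach $D$.

*Repeated reachability.* Here we use the original program. Almost surely, a run enters a bottom strongly connected component of $Q$, and then takes every excursion from that component infinitely often. So the probability is $h_D(c_0)$, where $D$ is the union of the bottom components from which $\ell$ is reachable. The graph of the previous case identifies these components. The remaining bottom components give the complement.

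*Costs.* Use the program and the set $D$ of the reachability case. If $c_0\in D$, the cost is 0, so assume $c_0\in Z$. For $a\in Z$, let $R(a,b)$ be the sum, over the excursions $\pi$ from $a$ to $b$, of the probability of $\pi$ times the cost incurred in $\pi$ up to its end or its first visit to $\ell$. By the Markov property, the measure equals
$$\frac1{h_D(c_0)}\sum_{a\in Z}\sum_bG(c_0,a)\,R(a,b)\,h_D(b).$$
The cost counted for $\pi$ lies between 1 and $\Lambda|\pi|$, where $\Lambda$ is the largest instruction cost. In particular, $R(a,b)\ge Q(a,b)$.

*Truncation.* In every case, $f$ is a computable positive expression in the entries of $Q$ and $R$. Let $m$ bound the degrees of its numerator and denominator. Choose a rational $\delta\in(0,1)$, and then $N>A$, such that
$$(1-\delta)^{-m}\le1+\epsilon\qquad\text{and}\qquad \Lambda K\sum_{T>N}T(8/9)^T\le\delta .$$
Define $\hat Q,\hat R$ like $Q,R$, but using only the excursions of length at most $N$. There are finitely many, so the entries are explicit rational functions of $\theta$. Lemma 6 gives, entrywise and for all $\theta$,
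$$(1-\delta)Q\le\hat Q\le Q,\qquad(1-\delta)R\le\hat R\le R.$$
Substituting $\hat Q,\hat R$ multiplies the numerator and the denominator of $f$ by factors in $[(1-\delta)^m,1]$. The resulting quotient is the required $F$.

**Theorem 1.** *Unif_Approx is solvable.*

## 6 Limit-Sure Reachability and Optimal Values

A *region* is a non-empty set $W\subseteq\Theta$ given by a Boolean combination of polynomial inequalities with rational coefficients.

> **Given:** a program, a plain configuration $c_0$, a label $\ell$, and a region $W$.
>
> **Limit_Sure:** Determine whether $\sup_{\theta\in W}\mathrm{Prob}_\theta(\Diamond\ell)=1$.

### 6.1 Decidability

Let $F$ approximate a measure $f$ within a factor $1+\epsilon'$. Then $\inf_Wf=0$ if and only if $\inf_WF=0$, and $\sup_Wf=\infty$ if and only if $\sup_WF=\infty$. The statements about $F$ belong to the first-order theory of the reals, which is decidable [9].

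Quantifier elimination also computes a finite positive extremum of $F$, and an algebraic point of $W$ at which $F$ is within a factor $1+\epsilon'$ of it. Choosing $(1+\epsilon')^3\le1+\epsilon$, we get the following.

**Theorem 2.** *Given a measure $f$ and a region $W$, it is decidable whether $\inf_Wf=0$ and whether $\sup_Wf=\infty$. In particular, Limit_Sure and its repeated-reachability version are decidable. If $\inf_Wf$ or $\sup_Wf$ is finite and positive, one can compute it within any factor $1+\epsilon$, together with a parameter in $W$ that attains it within that factor.*

The theorem covers the positive integer process weights of [1]. Indeed, $f$ is continuous by Theorem 1 and is invariant under scaling $w$, so integer and real process weights give the same extrema.

### 6.2 Complexity

We show that instruction weights can simulate *priority channel systems* (PCS). A PCS is a finite automaton that writes to and reads from FIFO channels over $\{0,\dots,d\}$. At any time, a factor $aa'$ of a channel with $a\le a'$ may be *superseded*, that is, replaced by $a'$. Reachability of a regular set of configurations from a given configuration is $\mathbf F_{\varepsilon_0}$-hard [4, Sec. 5]. This deterministic complexity class is described in [5].

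Our program has a controller $C$, a store process $S$, and a helper $H$. Shared variables are initially 0. The macro `yield` is a write to a private dummy variable, followed by a `CAS` on that variable. It blocks its process until the write is flushed.

*Receiving.* The process $S$ *emits* non-zero values by writing them alternately to $x_0$ and $x_1$, starting with $x_0$. The controller *receives* as follows, starting with $i=0$:

```
a := x_i;  if a = 0 then fail;  CAS(x_i, a, 0);
b := x_(1-i);  if b ≠ 0 then fail;  i := 1-i;  return a
```

**Lemma 7.** *If the first $j$ receives succeed, they return the first $j$ emitted values. If exactly one message of $S$ is flushed just before each receive, and none at other times, then every receive succeeds.*

*Sending.* We encode the channel contents as a word of letters $\langle\text{channel},a\rangle$, grouped by channel in a fixed order and followed by $\#$. Such a letter has priority $a$, and $\#$ has priority $d+1$. To *send* a letter $m$, the controller executes the code below. It is the only writer of `cmd`, so it knows the current value.

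```
C:          CAS(cmd, current value, open(m))
   slow_m:  CAS(cmd, open(m), closed(m))
            yield

S:   poll:  r := cmd
            if r = open(m) then goto wait_m      (one test per letter m)
            goto poll
   wait_m:  r := cmd
            if r ≠ closed(m) then terminate
            emit m;  goto poll

H:          repeat { z := 0; yield; z := 1; yield }
```

*The controller.* $C$ keeps the control state of the PCS in a register, and makes choices by reading $z$. It first sends the encoding of the initial contents. It then works in passes, each of which receives letters up to the next $\#$.

In a pass, $C$ does one of two things. It may test whether the current configuration is a target, and go to `win` if so. Or it may apply one PCS step on the fly (a read, a write, or a superseding) and send the new encoding. It sends $\#$ only after receiving $\#$.

A failed test, an inapplicable step, or a failed receive leads to `lose`. After `win` or `lose`, $C$ terminates. It executes boundedly many instructions between two receives.

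*The region.* Give `slow_m` and `wait_m` the *level* $d+1-\mathrm{priority}(m)$, and give all other labels the level $d+2$. Let $W$ require $\mu=1$, and $w(l)\le w(l')$ whenever the level of $l$ is at most that of $l'$. A path is *strict* if each executed instruction has maximal level among the enabled processes.

On a strict path, $S$ can miss letters while it stays at `wait_m`, but it cannot miss a letter of higher priority than $m$. As a result, the losses it causes are supersedings.

**Lemma 8.** *Some strict path reaches `win` if and only if the PCS can reach its target. If the PCS cannot, then every strict path that has not visited `lose` has a strict extension that does.*

Suppose that the PCS reaches its target, and fix a strict path to `win`. For every $\theta\in W$, each scheduling choice on this path has probability at least $1/3$, and the update probabilities are fixed. Hence $\sup_W\mathrm{Prob}_\theta(\Diamond\mathtt{lose})<1$.

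Suppose that it does not. Take $w(l)=t^{\mathrm{level}(l)}$ and let $t\to\infty$. The paths of the limit chain are exactly the strict paths, so the supremum is 1 by Lemmas 2 and 8. The reduction takes polynomial time, and $\mathbf F_{\varepsilon_0}$ is closed under complement.

**Theorem 3.** *Limit_Sure is $\mathbf F_{\varepsilon_0}$-hard, even for three processes and regions given by $\mu=1$ and constraints of the form $w(l)\le w(l')$.*

## 7 Schedulers with Memory

We now take $\mu=1$ and one positive weight $w_p$ per process. As in [1, Sec. 4.3], the process that executed the last instruction has its weight multiplied by $\lambda>1$. The *sticky value* of a label is the supremum of its reachability probability over all $w$ and $\lambda$.

We reduce from the halting problem for deterministic queue machines started with an empty queue. We again use processes $C,S,H$ and the receive operation of Lemma 7. The new ingredient is a *round*, in which $C$ and $H$ obtain evidence that $S$ has taken a step, without waiting for any write of $S$.

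### 7.1 Rounds

Let `set` be a write followed by `yield`. Let `await` repeat a `yield` and a read until its condition holds. Fix $J\ge1$.

To play a round, $C$ sets $z_1,z_2,z_3$ to 0, sets `go` to 1, runs its body, and awaits `go` $\ne1$. The helper repeatedly awaits `go` $=1$, runs its body, and sets `go` to a value other than 1 that reports its results. The bodies are:

```
C:  c1: read z1                H:  h1: z1 := 1
        J-1 no-ops                 h2: CAS(z1,1,0)
    c2: read z1                    h3: read z2
    c3: z2 := 1                        J-1 no-ops
    c4: CAS(z2,1,0)                h4: CAS(z2,1,2)
    c5: z3 := 1                    h5: dummy := 0
    c6: CAS(z3,1,0)                h6: CAS(z3,1,2)
```

The round is *successful* if c1, c2 and h3 read 1, and h4 and h6 succeed. It is *spoiled* if c1 reads 1 and c2 reads 0, or if h3 reads 1 and h4 fails. After a spoiled round, $C$ terminates.

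A successful round is *false* if it contains no step of $S$. A false round requires $C$ or $H$ to interrupt the other at a specific point. Before each such point there are $J$ equally likely opportunities for an interruption that spoils the round.

**Lemma 9.** *For all $w$ and $\lambda$, the probability that a false round ever occurs in the program of Sec. 7.2 is at most $2/(J+1)$.*

### 7.2 The Simulation

A *command* consists of a bit, a variable and a value. $S$ polls `cmd` forever. Whenever it reads a command different from the previous one, it performs the write that the command names. It has no `CAS`, so it is always enabled. There is a constant $\Delta$ such that $S$ performs a command within $\Delta$ of its own steps, provided that `cmd` does not change meanwhile.

To *order* a write, $C$ changes `cmd` by a `CAS`, flipping the bit, and plays rounds until $\Delta$ of them have succeeded. It simulates the queue machine by ordering writes alternately to $x_0,x_1$ to enqueue, and by receiving to dequeue. If the machine halts, $C$ goes to `win`.

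If a receive fails, $C$ orders the write `ack := 1` and awaits `ack` $=1$. It then sets `ack`, $x_0$ and $x_1$ to 0, and restarts the simulation.

On a path without false rounds, each order causes exactly one write of $S$ before it returns. The buffer of $S$ is therefore empty at each restart, and by Lemma 7 each attempt simulates a prefix of the machine's run. So if the machine does not halt, the sticky value of `win` is at most $2/(J+1)$.

**Lemma 10.** *If the machine halts, then for $w_S=1$ and $w_C=w_H=\lambda$, the probability of reaching `win` tends to 1 as $\lambda\to\infty$.*

**Theorem 4.** *Fix $\epsilon\in(0,1)$. Given a three-process program and a label whose sticky value is either 1 or at most $\epsilon$, it is undecidable which case holds. In particular, the sticky value cannot be approximated within any fixed additive error below $1/2$.*

**Related Work.** The closest work is [1], from which we take the model and the use of plain configurations as a finite attractor. Its approach is extended to other memory models in [14]. These papers, like the work on decisive Markov chains and their generalizations [15, 16, 17], treat a chain with given probabilities. We know of no earlier treatment of PTSO with unknown weights. TSO games [18] concern players who observe the configuration, whereas our weights are chosen before the run.

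For finite parametric chains, reachability probabilities are rational functions [11]. Limit-sure reachability under memoryless policies in finite partially observable decision processes is NP-complete [12]. The use of forest expansions to study rare transitions goes back to Freidlin and Wentzell [13], and stability under entrywise relative errors is known from O'Cinneide [10]. Lemmas 5 and 6 are what make these finite-state tools applicable to PTSO.

Using a store buffer as a channel originates in [2]. Our markers play the role of the own-messages of [3]. The priority embedding and the hardness of PCS are from [4], which builds on the gap embedding of Schütte and Simpson [19].

## 8 Conclusions and Perspectives

With memoryless scheduling, one finite truncation of the excursions describes PTSO for all weights, to any relative precision. This makes limit-sure reachability decidable, at a complexity far above that of TSO reachability. A tunable preference for the last process makes it undecidable.

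*Exact Complexity.* We have not proved an upper bound matching Theorem 3. That theorem also uses both instruction weights and order constraints, and we leave open the complexity when either is dropped.

*Other Questions.* Theorem 2 does not decide exact comparisons with thresholds strictly between 0 and 1. Theorem 4 does not cover two processes or bounded $\lambda$.

## A Returns to Plain Configurations: Proofs for Sec. 3

**Proof of Lemma 1.** Every update word that leaves a message can be extended by one flush. So the number of update words of length $j$ is non-decreasing in $j$, up to the number of buffered messages. If $p_j$ is the probability that an update leaves exactly $j$ messages, it follows that $p_{j+1}\le p_j/\mu$. Thus $p_0\ge1-1/\mu$, which gives the bound $\mu^{-T}$.

Put $V(0)=0$ and $V(s)=s+1$ for $s\ge1$. After a step from a configuration with $s$ messages, the number of messages has a non-increasing distribution on $\{0,\dots,s+1\}$. Since $V$ is increasing, its expectation is at most the uniform average
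$$\frac1{s+2}\sum_{j=1}^{s+1}(j+1)=(s+1)\Big(\frac12+\frac1{s+2}\Big).$$
This equals 1 for $s=0$, and is at most $\frac56V(s)$ for $s\ge1$. Stop the run at its first return to a plain configuration. After $T\ge1$ steps, the expectation of $V$ is at most $(5/6)^{T-1}$. Since $V\ge2$ until the return, the probability of not having returned is at most $\frac12(5/6)^{T-1}\le(5/6)^T$. ∎

**Proof of Lemma 2.** By Lemma 1, the limit chain almost surely visits plain states infinitely often. Finitely many of them are reachable without visiting $\ell$. From each of these, $\ell$ is reached within a common number of steps with a probability bounded away from 0. So the limit chain reaches $\ell$ almost surely.

For each $T$, the probability of reaching $\ell$ within $T$ steps is a finite sum of products of transition probabilities. It therefore converges to its value in the limit chain. Now let $T\to\infty$. ∎

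## B The Replay Machine: Proofs for Sec. 4

**Proof of Lemma 3.** Call the Slot and Flush moves of a run its *events*, and number them $1,2,\dots$. Each slot gets the number of the event that created it. A message is *pending at $j$* if it was issued by using a slot numbered below $j$, and no event below $j$ flushes it.

A process handles the slots in order. After issuing a message, it handles none until that message is flushed. This gives three facts.

(a) If $p$ handles slot $j$ while idle, no message of $p$ is pending at $j$. If it does so while replaying, its last issued message is pending at $j$. Indeed, slot $j$ was already in the log when that message was flushed.

(b) When $p$ handles slot $j$, its log contains the marker $\langle x,v\rangle$ if and only if its last issued message on $x$ has value $v$ and is pending at $j$. Indeed, the machine has by then flushed every message that $p$ has issued. Only the last one on $x$ can still have a marker, and that marker remains exactly when its flush came after event $j$.

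(c) Just before event $j$, $p$ is waiting if and only if it has a message pending at $j$. It is then waiting with the oldest such message.

Take a complete run. Its logs end empty, so every process has handled every slot. Replace each Flush event by a flush and each used slot by its owner's instruction, and omit the other slots.

By induction on $j$, the events below $j$ give a TSO execution from $c$ whose last configuration has:

- the memory that the machine has just before event $j$;
- the local states that the processes have after handling the slots below $j$;
- as buffers, the messages pending at $j$.

In the induction step, (c) justifies a flush. For a slot, (a) shows that a process counts as enabled exactly when it is enabled, and (b) shows that a read returns the right value.

The execution begins with an instruction and ends in $c'$. By (c), no intermediate configuration is plain. Grouping each instruction with the flushes that follow it gives an excursion $\pi$. Each ceiling bounds the ranks of all enabled processes, so the run spends at least $\mathrm{inv}(\pi)$. Hence $\mathrm{inv}(\pi)\le b$.

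Conversely, unfold an excursion $\pi$ into instructions and single flushes. No intermediate configuration is plain, since instructions never remove messages and no flush is possible from a plain configuration. Let the machine perform the corresponding events. Take as ceiling the largest rank of an enabled process, and let each owner use its slot.

By (a)–(c) and induction on the moves, each process handles each slot in the local state that it has at that point of $\pi$, and reads the same values. So all moves are possible, the run spends $\mathrm{inv}(\pi)$, and it stops in $c'$. ∎

**Proof of Lemma 4.** *Wqo.* There are finitely many sequences of markers. Fix one, and cut the logs at the markers. On each piece, $\sqsubseteq$ is the priority embedding in which a slot of ceiling $g$ has priority $n-g$. Finite unions and products of wqos are wqos, so the machine states form a wqo.

*Monotonicity.* Related logs have the same markers, and the empty log is related only to itself. Appending the same letter to both logs, or deleting the same marker from both, preserves $\sqsubseteq$. This covers all moves except a Replay move that handles a slot $a_1$.

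In that case the larger log begins with $z_1a_1$. The process either does not count as enabled, or has rank at most the ceiling of $a_1$. So it can pass all of $z_1$ and then handle $a_1$ in the same way. The remaining logs and budgets are related.

*Predecessors.* Suppose $s\to s'\ge y$, and fix embeddings of the logs of $y$ into those of $s'$. Call a letter of $s$ *needed* if it is a marker, is removed by the move, or is the image of a letter of $y$.

If an unneeded slot is directly followed by a slot whose ceiling is no larger, delete the former. This gives a smaller state. The same move is still possible, and still leads above $y$, because only a letter of one of the words $z_i$ has disappeared.

When no further deletion applies, consecutive unneeded slots have strictly increasing ceilings, so there are at most $n$ in a row. If the logs of $y$ have length at most $L$, those of $s$ now have length at most $(n+1)(L+|X|+2)$. A move lowers each budget entry by at most 1, so we can also cap each entry at its value in $y$ plus 1. Enumerating the states within these bounds, and testing their moves, gives the basis. ∎

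## C Long Excursions: Proof for Sec. 5

**Proof of Lemma 6.** Compute the basic excursions for all rankings and all pairs of plain configurations. Let $A$ be the square of their largest length.

Fix $\theta$, and choose a ranking that sorts the weights as $w_1\le\dots\le w_n$. Put $\rho_i=w_i/w_{i+1}\le1$ and $\rho^v=\prod_i\rho_i^{v_i}$. Then $\rho^{e(a,g)}=w_a/w_g$. The total weight of the enabled processes lies between $w_g$ and $kw_g$. So the scheduling probability $x$ of a step with inversion vector $e$ satisfies
$$\rho^e/k\le x\le\rho^e.\tag{1}$$
For a step with no instruction, we take $x=1$.

*A lower bound for a basic excursion.* Let $\pi_0$ be basic for this ranking and for $c,c'$. Let $L$ be its length and $v=\mathrm{inv}(\pi_0)$. Let $u>0$ be the product of its update probabilities at $\mu=1$.

The probability of an update word that leaves $s$ messages is at least $\mu^{-s}$ times its probability at $\mu=1$. At most $L$ messages remain after each step of $\pi_0$. Hence
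$$\mathrm{Prob}_\theta(\pi_0)\ge u\,k^{-L}\rho^v\mu^{-A}.\tag{2}$$

*An upper bound for the excursions above it.* Consider the scheduler that follows $w$ with probability $15/16$, and otherwise selects an enabled process uniformly. Write $y$ for its scheduling probabilities, and $\mathrm{Prob}'$ for the resulting path probabilities, with the same $\mu$. At every step, $x\le\frac{16}{15}y$ and $1\le16ky$.

Let $\pi$ be an excursion of length $T>A$ from $c$ to $c'$ with $\mathrm{inv}(\pi)\ge v$. For each $i$, choose $v_i$ steps whose vectors have entry 1 at position $i$. The set $I$ of chosen steps has size at most $|v|=\sum_iv_i$, and its vectors sum to at least $v$. By (1),
$$\prod_{j\in I}x_j\le\rho^v\le\rho^v(16k)^{|v|}\prod_{j\in I}y_j .$$
Applying $x\le\frac{16}{15}y$ to the other steps gives
$$\mathrm{Prob}_\theta(\pi)\le\rho^v(16k)^{|v|}(16/15)^T\,\mathrm{Prob}'(\pi).$$

Lemma 1 applies to the new scheduler. So the sum of $\mathrm{Prob}'(\pi)$ over all these $\pi$ is at most
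$$\min(5/6,1/\mu)^{T-1}\le\mu^{-A}(5/6)^{T-1-A}.$$
Using (2) and $\frac{16}{15}\cdot\frac56=\frac89$, we get
$$\sum_\pi\mathrm{Prob}_\theta(\pi)\le\frac{(16k)^{|v|}\,k^L\,(6/5)^{A+1}}{u}\,(8/9)^T\,\mathrm{Prob}_\theta(\pi_0).$$

The fraction depends only on $\pi_0$ and the ranking. Let $K$ be an integer above its finitely many values. Now sum over the basic excursions from $c$ to $c'$. By Lemma 5, the left sides cover every excursion of length $T$. The probabilities on the right sum to at most $Q(c,c')$. ∎

## D Priority Channels: Proofs for Sec. 6

**Proof of Lemma 7.** We show by induction that, at the last read of the $j$-th receive, exactly $j$ messages have been flushed and $x_0=x_1=0$. For $j=0$, take the initial configuration.

Suppose that the next receive succeeds. It reads a non-zero $x_i$, so message $j+1$ has been flushed. It later reads $x_{1-i}=0$, and nobody has cleared that variable since the previous receive. So message $j+2$ has not been flushed by then. Hence the value read is that of message $j+1$, and the `CAS` clears it. The second claim follows directly from the code. ∎

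**Proof of Lemma 8.** *From the program to the PCS.* Consider a strict path, and count a letter $m'$ as sent when `slow_m'` is executed. $S$ is never blocked. So, until $S$ terminates, $m'$ can be sent only during a stay of $S$ at some `wait_m` with $\mathrm{priority}(m)\ge\mathrm{priority}(m')$. Call the letters sent during one stay a *block*.

$S$ comes to `wait_m` after reading `open(m)`, and `cmd` cannot change before it arrives. If the stay leads to an emission, $S$ has read `closed(m)`. The block then begins and ends with $m$, and contains no letter of higher priority. If $S$ reads anything else, it emits nothing more. So the emitted word arises from a prefix of the sent word by replacing each such block by its last letter.

No block contains two occurrences of $\#$. Otherwise take the first such block, and let its first two occurrences be the $j$-th and the $(j+1)$-th sent. When the latter is sent, only $j-1$ have been emitted. But $C$ must have received $j$ of them, contradicting Lemma 7. Since $\#$ is the only letter of highest priority, an emitted block that contains $\#$ is just $\#$.

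Every other emitted block lies within one encoding. Its two ends are equal, so it lies within one channel. Replacing it by its last letter is a sequence of supersedings, performed from right to left. By Lemma 7 and induction on the passes, each complete word received by $C$ encodes, together with the stored control state, a reachable PCS configuration. So reaching `win` implies that the target is reachable.

*From the PCS to the program.* We follow a PCS run to the target, with blocks of length one. Instructions of level $d+2$ never violate strictness. We can therefore give $z$ any desired value before $C$ reads it.

To send $m$, let $C$ publish `open(m)`. Run $S$ to `wait_m`, and run $H$ until it blocks. The two enabled processes now have equal levels. Let $C$ execute `slow_m` and block in its `yield`. Only $S$ is then enabled, and it emits $m$ and returns to `poll`. Now flush the buffer of $C$.

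Flush one message of $S$ just before each receive, and none at other times. By Lemma 7, all receives succeed, and the path reaches `win`.

*Reaching `lose`.* From the end of the given path, always flush the buffer of $C$ and never those of $S$ and $H$. The controller can then always advance. This is clear at level $d+2$. While it is at `slow_m`, `cmd` equals `open(m)`. So $S$ can execute only boundedly many instructions before it terminates, and $H$ only boundedly many before it blocks. Hence $C$ eventually has maximal level.

Without flushes of $S$, only finitely many further receives succeed. So $C$ reaches `win` or `lose`, and the first part of the proof excludes `win`. ∎

## E Schedulers with Memory: Proofs for Sec. 7

**Proof of Lemma 9.** In a successful round, h4 occurs between c3 and c4, and h6 occurs between c5 and c6. If $S$ takes no step, the instruction after h4 is c4 or h5. In the second case, the next three instructions must be c4, c5, h6. So in a false round, either

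(I) c4 directly follows h4, or

(II) h6 directly follows c5.

*Case (I).* Consider the rounds in which h3 reads 1. A *trial* is the state reached by the step that executes h3, one of the following no-ops, or h4, provided that c4 has not yet been executed. The trial after h4 is *critical*.

At a trial, $H$ ran last and all three processes are enabled. In particular, $C$ is at c4 with an empty buffer. A *hit* is the selection of $C$ at a trial. Whatever the past, it has probability $a=w_C/(w_S+w_C+\lambda w_H)$.

A hit at a non-critical trial makes h4 fail. This spoils the round, and no more trials occur. So (I) requires the first hit to be at a critical trial. Each critical trial is preceded by $J$ non-critical trials in its round. Thus the $j$-th critical trial is preceded by at least $j(J+1)-1$ trials, and the probability of (I) is at most
$$\sum_{j\ge1}a(1-a)^{j(J+1)-1}\le\frac1{J+1}\sum_{i\ge0}a(1-a)^i=\frac1{J+1}.$$

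*Case (II).* Consider the rounds in which c1 reads 1. The non-critical trials are the states after c1 and after the following no-ops, provided that h2 has not yet been executed. The state after c5 is a critical trial if c2 also read 1 and all three processes are enabled. In (II), the success of h6 shows that the buffer of $C$ was empty, so this state is a critical trial.

At every trial, $C$ ran last and all processes are enabled. A hit is now the selection of $H$, and again has constant probability. A non-critical hit makes c2 read 0, which spoils the round and ends the trials. Each critical trial is preceded by $J$ non-critical ones in its round. The same bound follows. ∎

**Proof of Lemma 10.** In the limit $\lambda\to\infty$, the scheduler behaves as follows. After $S$, it selects uniformly among the enabled processes. After $C$ or $H$, it keeps that process if it is enabled. If not, it takes the other of the two if possible, and otherwise $S$.

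Neither $C$ nor $H$ is interrupted while enabled. So the limit chain has no spoiled rounds, and (I) and (II) cannot occur in a successful round. Every attempt is therefore a correct simulation.

We check the hypothesis of Lemma 2. The flushes of $S$ affect neither the scheduling nor the rounds, so we may choose them separately. Any round in progress can be completed: each waiting loop contains a `yield`, where the running process can block while we flush the buffer of the other.

Any new round can be made successful, as follows.

1. $C$ blocks while setting `go`, and $H$ is selected. Flush the buffer of $C$. Then $H$ leaves its waiting loop, executes h1, and blocks.
2. $C$ finishes its `yield`. Flush $z_1$. Then $C$ executes c1 to c3 and blocks.
3. $H$ executes h2. Flush $z_2$. Then $H$ executes h3 to h5 and blocks.
4. $C$ executes c4 and c5 and blocks.
5. $S$ takes a step. Flush the buffers of $C$ and $H$. Then $H$ is selected, and h6 succeeds.

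So every order can be completed. Since the machine halts, from any reachable state the current attempt can be continued to `win` or to a failed receive. A restart can be completed by flushing the buffer of $S$. In the next attempt, flush exactly one message of $S$ just before each receive. By Lemma 7, this attempt reaches `win`. Lemma 2 now gives the claim. ∎
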